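# Log-normal continuous cascades: Borel summation of the small intermittency expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical methods for log-normal continuous cascades rest on the first term of an expansion in the intermittency coefficient $\lambda^2$. All terms can be computed from the integer moments of the cascade, but the series diverges in general, and whether it determines the law has remained an open question. We prove that it does. For a large class of functions of the masses of finitely many intervals, including joint Mellin transforms, Laplace transforms and logarithmic moments, the expansion is Borel summable and its sum is the exact expectation. Analytic continuation of the sum then gives the law for every $\lambda^2<1/2$. As a consequence, identities between integer moments extend to moments of complex order, which justifies the replica method for this model. We finally apply these results to the likelihood and the loss probabilities of the multifractal random walk.

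## I. Introduction

Log-normal continuous cascades [2], [3] model the dissipation field in turbulence and the volatility of financial assets. They are also the basic one-dimensional example of Gaussian multiplicative chaos [4]. Up to changes of scale, they depend on one parameter, the intermittency coefficient $\lambda^2\in(0,1/2)$. Their scaling laws are explicit, but the joint law of the masses of several intervals is much harder to describe.

Bacry, Kozhemyak and Muzy [1] showed that these masses are jointly log-normal to first order in $\lambda^2$, and they built estimators and risk forecasts on this approximation. Its error is $o(\lambda^2)$, so their moment conditions are slightly misspecified. One would like to know whether the approximation is the first step of an exact method, or whether part of the law is invisible at all orders in $\lambda^2$.

Ostrovsky [5], [6] derived the expansion formally to all orders and expressed its coefficients through the integer moments. He asked whether it captures the law uniquely; see [6, Remarks 3 and 4] and [7, Section 1.2]. There are two obstacles. The series diverges in general, and for each $\lambda^2>0$ only finitely many integer moments are finite. The same question underlies the replica method [8], in which a formula for integer moments is assumed to hold at non-integer orders. Several such predictions have been proved using conformal field theory [9], [10] or orthogonal polynomials [11]. Those proofs rely on exact solvability and do not give a summation theorem for general observables.

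We prove that the expansion is Borel summable to the exact expectation (Theorem 1), and that it determines all finite-dimensional laws for every $\lambda^2<1/2$ (Theorem 2). No closed formula for the moments is needed.

Borel summation [13] requires continuing the expectation to complex $\lambda^2$, up to the imaginary direction. The random mass is itself analytic in $\lambda$ (see [12] and its references), but this does not suffice: a complex mass can leave the domain of the logarithm, and it can have a large negative real part. We continue the Gaussian weight instead, and three ingredients control it.

- The first is a dimension-free bound for Gaussian integrals with complex variance. For real variance it is a form of Maurey's inequality [15], and its proof is inspired by the Hamilton–Jacobi approach of [16].
- The second is an expansion over cells of the time-scale plane, in the spirit of the phase cell expansions of constructive field theory [17]. In that field, Borel summability is classical for polynomial interactions [14].
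- The third is a bound on the spacings of points sampled from the cascade, valid for all $\lambda^2<1/2$.

The paper is organized as follows. Section II defines the model and the observables. Section III contains the summation theorems and Section IV the replica principle. Section V concerns financial returns, and Section VI concludes. The estimates are proved in four appendices.

## II. Definitions and main properties

### A. The cone construction

By a change of scale we take the integral scale and the variance parameter equal to $1$. Throughout,
$$g=4\lambda^2,\qquad \beta=2\lambda .$$
On the set of intervals $I=[a,a+l)$ with $0<l\le1$, consider the measure
$$\nu(dI)=da\,\big(l^{-2}dl+\delta_1(dl)\big).$$
The intervals of length at least $t$ whose left endpoint lies in a set $E$ have $\nu$-measure at most $|E|/t$. The same holds for the right endpoint. The cones $\mathcal C(x)=\{I:x\in I\}$ satisfy
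$$\nu(\mathcal C(x)\cap\mathcal C(y))=\rho(x-y):=\ln^+(1/|x-y|).$$

Let $W$ be a Gaussian white noise of intensity $\nu$. For a set $S$ of intervals with lengths bounded below, put
$$V_S(x)=\beta\,W(S\cap\mathcal C(x))-\tfrac g2\,\nu(S\cap\mathcal C(x)).$$
The cascade is $M_g(dx)=\lim_{\varepsilon\to0}e^{V_{\{l\ge\varepsilon\}}(x)}dx$. This is the multifractal random measure of [1], [3]. We write $M_g(f)=\int f\,dM_g$.

### B. Properties

We use the following standard facts [2]–[4], [19].

**(P1)** For $g<2$, the masses of bounded intervals converge almost surely and in $L^1$, and $M_g$ has no atom. These masses have moments of every order $q<2/g$, including all negative orders.

**(P2)** If $W'$ is an independent copy of $W$, the noise $\sqrt{g_0}\,W'+\sqrt g\,W$ generates $M_{g_0+g}$. Conditioning on a part of the noise gives the cascade generated by that part. By Jensen's inequality, moments of order $q\notin(0,1)$ are nondecreasing in $g$.

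**(P3)** For bounded, compactly supported $f_i$ and small $g$,
$$\mathbb E\prod_{i=1}^kM_g(f_i)=\int\prod_i f_i(x_i)\,e^{g\sum_{i<j}\rho(x_i-x_j)}\,dx. \tag{1}$$
The right side is holomorphic near $g=0$.

**(P4)** For $g<1$, the Wiener chaos expansion is $M_g(f)=\sum_k\beta^k\Omega_k(f)$, with
$$\|\Omega_k(f)\|_2^2=\frac1{k!}\iint f(x)f(y)\rho(x-y)^k\,dx\,dy,\qquad \|\Omega_k(f)\|_q\le(q-1)^{k/2}\|\Omega_k(f)\|_2\quad(q\ge2).$$
The inequality is Nelson's hypercontractivity. The variable $\Omega_1(\mathbf 1_I)$ is the renormalized magnitude $\Omega(I)$ of [1].

### C. Observables

Fix measurable functions $f_1,\dots,f_r$. Each lies between two positive constants on some bounded interval and vanishes elsewhere. The intervals are arbitrary and may overlap. Put $m_j^0=\int f_j$.

A function $G(m_1,\dots,m_r)$ is *admissible* if, for some $\theta\in(0,\pi/2)$ and $p\ge1/2$, it is holomorphic on $\{m_j\neq0,\ |\arg m_j|<\theta\text{ for all }j\}$ and satisfies there
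$$|G(m)|\le C\sum_j\big(|m_j|^{p}+|m_j|^{-p}\big).$$
It is *moderate* if $|m_j|^p$ can be replaced by $|m_j|^{1/2}$ in this bound. Every $\prod m_j^{s_j}$ with complex exponents is admissible. The functions $\prod m_j^{is_j}$ with real $s_j$, the exponentials $e^{-\sum t_jm_j}$ with $t_j\ge0$, and all polynomials in the $\ln m_j$ are moderate.

We study
$$F(g)=\mathbb E\,G\big(M_g(f_1),\dots,M_g(f_r)\big).$$
It is finite for small $g$, and for all $g<2$ if $G$ is moderate.

**Notation 1.** We write $\mathbb D_R=\{g\in\mathbb C:\operatorname{Re}(1/g)>R\}$ for the disc with diameter $(0,1/R)$. The letters $c,C$ denote positive constants, which may depend on $G$ and the $f_j$.

## III. Summation of the small intermittency expansion

### A. The coefficients

The following formula was obtained formally in [6]. The symbol $[g^n]$ denotes a Taylor coefficient at $0$, computed from (1).

**Proposition 1.** *For admissible $G$, one has the asymptotic expansion $F(g)\sim\sum_n a_ng^n$ as $g\downarrow0$, where*
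$$a_n=\sum_{|\alpha|\le2n}\frac{\partial^\alpha G(m^0)}{\alpha!}\,[g^n]\ \mathbb E\prod_j\big(M_g(f_j)-m_j^0\big)^{\alpha_j}. \tag{2}$$

*Proof.* By (P4), $M_g(f_j)-m_j^0=O(\beta)$ in every $L^q$. By (P1) and (P2), $G(M_g(f))$ is bounded in any given $L^q$ for small $g$. Taylor's formula of order $2n+1$ at $m^0$ therefore has a remainder $O(g^{n+1})$ in expectation. The terms with $|\alpha|=2n+1$ are $O(\beta^{2n+1})$ and holomorphic in $g$, so they are also $O(g^{n+1})$. ∎

In particular $a_1=\frac12\sum_{i,j}\partial_i\partial_jG(m^0)\,\mathbb E[\Omega_1(f_i)\Omega_1(f_j)]$. This gives the approximations of the mean and covariance of log-masses used in [1].

The series diverges for generic $G$. To see this, take $r=1$, $f_1=\mathbf 1_{[0,1]}$, and the Banach space of bounded holomorphic functions on the sector. If the radius of convergence were positive on a non-meagre set, Baire's argument would give $|a_n|\le C^{n+1}\|G\|_\infty$ for all $G$. For $G(m)=m^{is}$ the norm is $e^{\theta|s|}$, and $a_n$ is a polynomial in $s$ of degree $2n$ with leading coefficient $(-3/4)^n/n!$. Chebyshev's extremal property gives $\max_{|s|\le n}|a_n|\ge(3n/16)^n$, a contradiction.

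### B. Borel summability

**Theorem 1.** *Let $G$ be admissible. The series*
$$B(u)=\sum_{n\ge0}a_n\frac{u^n}{n!}$$
*converges near $0$ and continues analytically along $[0,\infty)$. There is $R>0$ such that $F$ extends to a bounded holomorphic function on $\mathbb D_R$, and*
$$F(g)=\frac1g\int_0^\infty B(u)\,e^{-u/g}\,du,\qquad g\in\mathbb D_R. \tag{3}$$
*The integral converges absolutely.*

*Proof.* Proposition 3(i) of Appendix C gives the bounded extension. Hence $F(1/w)/w$ belongs to the Hardy space $H^2$ of the half-plane $\operatorname{Re}w>R$. By the Paley–Wiener theorem, (3) holds with some function $B$ such that $e^{-Ru}B(u)\in L^2$. We must identify this function.

Fix $U>0$. Proposition 2 of Appendix A gives an integer $d\ge1$ and a function $\Psi$, analytic on $[0,U]$, such that
$$g^{d+1}F(g)=\int_0^U\Psi(u)e^{-u/g}du+O(e^{-U'/g})\qquad\text{for every }U'<U.$$
The left side is the Laplace transform of the $d$-fold primitive $B_d$ of $B$. It follows that
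$$w\mapsto\int_0^{U'}(B_d-\Psi)(u)\,e^{(U'-u)w}\,du$$
is bounded on the positive half-axis. This entire function has exponential type, is bounded on the imaginary axis, and tends to $0$ as $w\to-\infty$. By the Phragmén–Lindelöf and Liouville theorems, it vanishes identically.

Thus $B_d=\Psi$ on $[0,U)$. Since $U$ is arbitrary, $B$ has a version that is analytic on $[0,\infty)$. Watson's lemma and Proposition 1 give $B^{(n)}(0)=a_n$. ∎

**Corollary 1.** *There are $U,c>0$ such that $F(g)=\sum_{n<U/g}a_ng^n+O(e^{-c/g})$ as $g\downarrow0$.*

*Proof.* By Theorem 1, $|a_n|\le Cn!L^{-n}$ for some $L>0$. Apply Lemma 1 of Appendix A with $U=L/100$. The part $u>U$ of the integral in (3) is $O(e^{-U/g})$. ∎

### C. The expansion determines the law

**Theorem 2.** *If $G$ is moderate, then on the whole interval $0<g<2$ the function $F$ is the analytic continuation of the Borel sum (3). In particular, the Taylor series at $\lambda^2=0$ of the joint integer moments (1) determine the law of the cascade for every $\lambda^2<1/2$.*

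*Proof.* Let $g_1\in(0,2)$. Take $R$ from Proposition 3(ii) and put $g_0=\max(0,g_1-\frac1{2R})$. Then $F$ extends holomorphically to $g_0+\mathbb D_R$, which contains $g_1$. So $F$ is real analytic on $(0,2)$. For the last assertion, take $G=\prod m_j^{is_j}$ and let the $f_j$ be indicators of intervals. ∎

This answers Ostrovsky's question for the Bacry–Muzy cascade. No expansion can distinguish a family of laws from all others, since it does not see a perturbation of size $e^{-1/g}$. Theorems 1 and 2 show that the cascade is the only family with the expansion (2) whose Mellin transforms on the imaginary axes are Borel sums, continued analytically.

## IV. From integer moments to complex moments

Let $\mathcal B$ be the class of functions that are bounded and holomorphic on some $\mathbb D_R$ and have the form (3) with $B$ analytic on $[0,\infty)$. A member of $\mathcal B$ whose asymptotic expansion vanishes is zero. The class contains all functions holomorphic near $0$.

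It is also an algebra. Indeed, a product of two members has the form (3) by the Paley–Wiener theorem. The primitive of the corresponding $B$ is $u\int_0^1B_1(\tau u)B_2((1-\tau)u)\,d\tau$, which is analytic.

**Theorem 3 (Replica principle).** *Let $G_1,\dots,G_k$ be admissible and $Z=M_g(f_1)$. For each $s\in\mathbb C$, let $c_i(s,g)$ be holomorphic near $g=0$, with Taylor coefficients that are polynomials in $s$. Suppose that*
$$\sum_{i=1}^k c_i(s,g)\ \mathbb E\big[Z^s\,G_i(M_g(f_1),\dots,M_g(f_r))\big]=0 \tag{4}$$
*holds, for small $g$, at each of infinitely many integers $s$. Then for every $s\in\mathbb C$ it holds for small $g$. The range of $g$ may depend on $s$, in the hypothesis as in the conclusion.*

*Proof.* By Theorem 1, the left side of (4) belongs to $\mathcal B$. By (2), each coefficient of its expansion is $(m_1^0)^s$ times a polynomial in $s$. These polynomials have infinitely many zeros, so they vanish. ∎

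As a check, take $Z=M_g[0,1]$ and $\gamma=-g/2$. Selberg's formula for (1) gives, for integers $s\ge1$,
$$\frac{\mathbb EZ^{s+1}}{\mathbb EZ^s}=\frac{\Gamma(1+s\gamma)^2\,\Gamma(1+(s+1)\gamma)\,\Gamma(2+(s-1)\gamma)}{\Gamma(1+\gamma)\,\Gamma(2+(2s-1)\gamma)\,\Gamma(2+2s\gamma)}.$$
Theorem 3 extends this identity to complex $s$ for small $g$. For real $s\le-1/2$, Theorem 2 extends it to all $g<2$. The identity is not new, since it follows from the formula of Remy and Zhu [10]. Here it is deduced from the integer moments alone.

## V. Application to financial time series

The multifractal random walk $X$ is an independent Brownian motion evaluated at time $M_g[0,t]$. Given the cascade, its increments over disjoint intervals $I_1,\dots,I_r$ are independent centered Gaussian variables with variances $M_g(I_j)$.

**Corollary 2.** *The following quantities satisfy the conclusions of Theorem 1, Corollary 1 and Theorem 2:*

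1. *the probability of any event depending on these increments;*
2. *their joint density at any point;*
3. *every joint moment of the logarithms of their absolute values.*

*Proof.* On the sector, the function $(2\pi m)^{-1/2}e^{-x^2/2m}$ is at most $|m|^{-1/2}$ in modulus. The integral of its modulus over $x$ is at most $(\cos\theta)^{-1/2}$. So the conditional density and the conditional probabilities are moderate functions of the masses. The conditional logarithmic moments are polynomials in the $\ln m_j$. ∎

The mean and covariances that are approximated in the moment conditions of [1] are therefore recovered exactly by summation, and so is the likelihood. The conditional probability of a given loss, knowing finitely many past returns, defines the conditional Value at Risk. It is a ratio of two such sums, by the same bounds.

## VI. Conclusions and prospects

The small intermittency approximation is the first term of a summable series, and this series determines the log-normal cascade throughout its range of existence. Truncation after a number of terms of order $\lambda^{-2}$ already gives an exponentially small error.

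We have not computed $R$. We also do not know whether the integral (3) itself converges up to $\lambda^2=1/2$ for moderate $G$; beyond the disc we use analytic continuation. Cascades in higher dimension and other infinitely divisible laws are not covered. Appendix B does not depend on the dimension of space, whereas Appendices C and D use the ordering of the line.

## Appendix A. Expansion beyond all orders on the real axis

**Lemma 1.** *Let $L\ge100U>0$, $|A_n|\le Cn!L^{-n}$ and $N=\lceil U/g\rceil$. As $g\downarrow0$,*
$$\sum_{n<N}A_ng^{n+1}=\int_0^U\Big(\sum_nA_n\frac{u^n}{n!}\Big)e^{-u/g}du+O(e^{-U/g}),$$
*with a constant depending only on $C$ and $U$.*

*Proof.* Write $g^{n+1}=\int_0^\infty u^ne^{-u/g}du/n!$. The terms $n\ge N$ on the right contribute $O(100^{-N})$. For $n<N$ and $u\ge U$, one has $(u/L)^n\le e^{(u-U)/2g}$. So each of the $N$ omitted tails is at most $2Cge^{-U/g}$. ∎

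**Proposition 2.** *Let $G$ be admissible and $U>0$. There are an integer $d\ge1$ and a function $\Psi$, analytic on $[0,U]$, such that for every $U'<U$,*
$$g^{d+1}F(g)=\int_0^U\Psi(u)e^{-u/g}du+O(e^{-U'/g})\qquad(g\downarrow0).$$

*Proof.* We separate finitely many Gaussian modes. The remaining modes have an expansion whose Borel transform converges well beyond $U$.

*Step 1: separation of modes.* Let $\mathcal K$ be a compact interval containing the supports of the $f_j$, and let $\varepsilon\in(0,1)$. The indicators of $\mathcal C(x)\cap\{l\ge\varepsilon\}$, for $x\in\mathcal K$, form a compact subset of $L^2(\nu)$. Choose an orthonormal family $e_1,\dots,e_{2d}$, supported in $\{l\ge\varepsilon\}$, whose span approximates each of them within $\varepsilon$. Put
$$\xi_i=W(e_i),\qquad\psi_i(x)=\int_{\mathcal C(x)}e_i\,d\nu,\qquad v=\sum_i\psi_i^2\le1+\ln(1/\varepsilon).$$

The residual field $W(\mathcal C(x))-\xi\cdot\psi(x)$ is independent of $\xi$. Its covariance is at most $\varepsilon^2+\ln^+(\varepsilon/|x-y|)$ in modulus. Let $\tilde M_\beta=\sum\beta^k\tilde\Omega_k$ be its multiplicative chaos. For $\varphi$ supported in $\mathcal K$, hypercontractivity gives
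$$\|\tilde\Omega_k(\varphi)\|_q\le C\sqrt\varepsilon\,(2q)^{k/2}\|\varphi\|_\infty\qquad(k\ge1,\ q\ge2), \tag{5}$$
with $C$ independent of $\varepsilon$. We have $M_g(f_j)=m_j(\beta\xi,\beta)$, where
$$m_j(z,\beta)=\tilde M_\beta\big(f_je^{z\cdot\psi-\beta^2v/2}\big)=\sum_km_{j,k}(z)\beta^k .$$

*Step 2: a random radius of convergence.* Let $\mathcal N$ be a complex neighbourhood of the real ball $\{|z|\le\sqrt{2U}\}$, on which $|z|\le\sqrt{2U}+1$ and $|\operatorname{Im}z\cdot\psi|\le\theta/2$. Put
$$\Theta=\exp\Big((\sqrt{2U}+1)\sqrt{1+\ln(1/\varepsilon)}\Big).$$
On $\mathcal N$ we have $c/\Theta\le|m_{j,0}|\le C\Theta$ and $|\arg m_{j,0}|\le\theta/2$.

Let $b(z)$ be the largest $b\le b_0$ such that
$$\sum_{k\ge1}|m_{j,k}(z)|\,b^k\le\sin(\theta/4)\,|m_{j,0}(z)|\quad\text{for all }j.$$
Choose $b_0=b_0(\varepsilon)\le1/8$ so small that $b_0^2\sup v\le1$ and that the deterministic terms, which come from $\tilde\Omega_0$, use at most half of this bound. By (5) with $q=1/(16b^2)$, the sum of the remaining terms has $L^q$ norm at most $C\sqrt\varepsilon\,\Theta$. Markov's inequality gives
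$$\mathbb P[b(z)<b]\le(C\sqrt\varepsilon\,\Theta^2)^{1/(16b^2)}\le e^{-L/b^2},\qquad b\le b_0,\quad L=100U,$$
provided $\varepsilon$ is small enough. Indeed, $\sqrt\varepsilon\,\Theta^2\to0$ as $\varepsilon\to0$. We now fix such an $\varepsilon$ and allow constants to depend on it. Then
$$\mathbb E\,b(z)^{-2n}\le C\,n!\,L^{-n}. \tag{6}$$

*Step 3: expansion for fixed $z$.* On the disc $|\beta|<b(z)$, the function $G(m(z,\beta))$ is holomorphic and bounded by a deterministic constant. Its Taylor coefficients therefore satisfy $|c_k(z)|\le Cb(z)^{-k}$. They are polynomials in the $m_{j,i}(z)$ with holomorphic coefficients, and the $m_{j,i}$ are holomorphic in $z$ with values in every $L^q$. Hence $A_n(z)=\mathbb Ec_{2n}(z)$ is holomorphic on $\mathcal N$, and $|A_n|\le Cn!L^{-n}$. The odd coefficients have mean zero, by symmetry of the residual field.

For real $z\in\mathcal N$ and small $\beta>0$,
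$$\Big|G(m(z,\beta))-\sum_{k<2N}c_k(z)\beta^k\Big|\le C\Big(\frac{2\beta}{b(z)}\Big)^{2N}+|G(m(z,\beta))|\,\mathbf 1_{\{b(z)<2\beta\}}.$$
Take $N=\lceil U/g\rceil$. By (6), the first term has mean at most $C(4gN/L)^N=O(e^{-U/g})$. The ratio $m_j(z,\beta)/M_g(f_j)$ lies between $e^{-C(1+|\xi|)}$ and $e^{C(1+|\xi|)}$, so $G(m(z,\beta))$ is bounded in $L^2$. The second term thus has mean $O(e^{-L/8g})$. Lemma 1 now gives, uniformly in $z$,
$$g\,\mathbb EG(m(z,\beta))=\int_0^U\mathcal A(z,u)e^{-u/g}du+O(e^{-U/g}),\qquad\mathcal A(z,u)=\sum_nA_n(z)\frac{u^n}{n!}.$$
The function $\mathcal A$ is holomorphic on $\mathcal N\times\{|u|<L\}$.

*Step 4: the separated modes.* The variable $s=|\beta\xi|^2/2$ has density $s^{d-1}e^{-s/g}/(g^d(d-1)!)$. By Hölder's inequality, the event $s>U$ contributes $O(e^{-U'/g})$ to $F(g)$.

Let $\bar{\mathcal A}(s,u)$ be the average of $\mathcal A(z,u)$ over the sphere $|z|=\sqrt{2s}$. It is an even holomorphic function of the radius, hence holomorphic in $(s,u)$ near $[0,U]^2$. We obtain
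$$g^{d+1}F(g)=\frac1{(d-1)!}\int_0^U\!\!\int_0^U\bar{\mathcal A}(s,u)\,s^{d-1}e^{-(s+u)/g}\,ds\,du+O(e^{-U'/g}).$$
The region $s+u>U$ contributes $O(e^{-U/g})$. The proposition follows with
$$\Psi(t)=\frac{t^d}{(d-1)!}\int_0^1\bar{\mathcal A}(\tau t,(1-\tau)t)\,\tau^{d-1}d\tau. \qquad∎$$

## Appendix B. Gaussian integrals with complex variance

Let $\gamma_n$ be the standard Gaussian measure on $\mathbb R^n$, and write $z^2=\sum z_i^2$ for $z\in\mathbb C^n$. Taking absolute values in a Gaussian integral of complex variance $g$ costs a factor $(\cos\arg g)^{-n/2}$. The next lemma replaces it by a factor that does not involve $n$.

**Lemma 2.** *Let $g=\beta^2$ with $|\arg\beta|<\pi/4$, and put $w=\operatorname{Re}(1/g)$. Let $K\subset\mathbb R^n$ be a bounded, open, convex neighbourhood of $0$. Let $\Phi$ be holomorphic near the tube $\mathbb R^n+\beta\bar K$, with $|\Phi(z)|\le Ce^{C|z|}$ on this tube. Then*
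$$\Big|(2\pi g)^{-n/2}\int_{\mathbb R^n}\Phi(x)e^{-x^2/2g}dx\Big|\le\gamma_n(K)^{-1/(|g|w)}\sup_{h\in\mathbb R^n,\ y\in K}|\Phi(h+\beta y)|\,e^{-w|h|^2/8}.$$

*Proof.* Normalize the supremum to $1$. Put $\phi=\arg\beta$ and $N=1/(|g|w)=1/\cos2\phi$. For $0<t\le1$, define
$$u(t,z)=(2\pi gt)^{-n/2}\int_{\mathbb R^n}\Phi(x)e^{-(x-z)^2/2gt}dx,\qquad\psi(t,y)=\gamma_n\big((K-y)/\sqrt t\big).$$
The function $u$ is entire in $z$. We have $\partial_tu=\frac g2\Delta u$ and $\partial_t\psi=\frac12\Delta\psi$. For real $h$ and $y$, set
$$S(t,h,y)=\ln|u(t,h+\beta y)|+N\ln\psi(t,y)-\kappa(t)|h|^2,\qquad\kappa(t)=\frac w{4(2-t)}.$$
The lemma states that $S(1,0,0)\le0$. We prove that $S\le0$ everywhere.

*Boundary behaviour.* Let $y_1$ be the point of $\bar K$ nearest to $y$, and put $\eta=y-y_1$. Shifting the contour inside the tube gives
$$u(t,h+\beta y)=(2\pi gt)^{-n/2}\int_{\mathbb R^n}\Phi(h+\beta y_1+x)\,e^{-(x-\beta\eta)^2/2gt}dx. \tag{7}$$
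With $x_0=\operatorname{Re}(1/\beta)\,\eta/w$, the last exponential has modulus
$$\exp\Big(-\frac{w|x-x_0|^2}{2t}+\frac{(N-1)|\eta|^2}{4t}\Big).$$
By convexity of $K$, $\psi(t,y)\le e^{-|\eta|^2/2t}$. Hence
$$|u|\,\psi^N\le C\exp\big(C|h|+C|y|-N|\eta|^2/4t\big),$$
where $C$ may depend on $n$, $g$, $K$ and $\Phi$. In particular $S\to-\infty$ as $|h|+|y|\to\infty$, uniformly in $t$.

Now let $(t,h,y)\to(0,h_0,y_0)$. Along subsequences where $|\eta|^2/t\to\infty$, we again have $S\to-\infty$. Where $|\eta|^2/t$ stays bounded, $y_0\in\bar K$ and the kernel in (7) is an approximate identity, so $u\to\Phi(h_0+\beta y_0)$. Since $\kappa(0)=w/8$, we get $\limsup S\le0$ in all cases.

*Maximum principle.* Suppose that $S-\epsilon t$ is positive somewhere, for some $\epsilon>0$. It then attains its maximum at a point where $t>0$ and $u\ne0$. At this point $(\partial_t-\frac12\Delta_y)S\ge\epsilon$.

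Write $\beta\nabla u/u=P+iQ$ with $P,Q$ real. The conditions $\nabla_yS=0$ and $\nabla_hS=0$ read
$$P=-N\nabla\ln\psi,\qquad P\cos\phi=2\kappa|\beta|h-Q\sin\phi.$$
The two heat equations then give
$$\big(\partial_t-\tfrac12\Delta_y\big)S=\tfrac12\big((1+1/N)|P|^2-|Q|^2\big)-\kappa'|h|^2 .$$
We have $1+1/N=2\cos^2\phi$ and $\frac12\cos2\phi+\sin^2\phi=\frac12$. By Cauchy–Schwarz,
$$2\cos^2\phi\,|P|^2\le\frac{8\kappa^2|g|\,|h|^2}{\cos2\phi}+|Q|^2=\frac{8\kappa^2|h|^2}w+|Q|^2 .$$
Therefore $(\partial_t-\frac12\Delta_y)S\le(4\kappa^2/w-\kappa')|h|^2=0$, a contradiction. ∎

## Appendix C. Continuation to complex intermittency

**Proposition 3.**

*(i) If $G$ is admissible, $F$ extends from $(0,1/R)$ to a bounded holomorphic function on $\mathbb D_R$, for some $R$.*

*(ii) If $G$ is moderate and $g_1<2$, there is $R>1/(2-g_1)$ such that, for every $g_0\in[0,g_1]$, the function $g\mapsto F(g_0+g)$ extends in the same way.*

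We prove both parts together, with $g_0=0$ in (i). Let $\sigma$ be a cascade of parameter $g_0$, independent of $W$. If $g_0=0$, it is Lebesgue measure.

### A. Cells and pieces

For $k\ge0$ and $j\in\mathbb Z$, define the *cell*
$$Q=\big\{[a,a+l):\ j2^{-k}\le a<(j+1)2^{-k},\ 2^{-k-1}<l\le2^{-k}\big\}.$$
Its *generation* is $k$, its *rank* is $2k+(j\bmod2)$, and its *support* is $Q^*=[j2^{-k},(j+2)2^{-k})$. One has $\nu(Q)\le2$. We keep only the cells whose support meets a fixed compact interval containing the supports of the $f_j$. A set of cells is identified with their union when it is used as an argument of $\nu$ or $V$.

Write $Q'\prec Q$ if a sequence of cells leads from $Q'$ to $Q$ with strictly increasing ranks and with consecutive supports intersecting. This is a partial order. Distinct cells of equal rank have disjoint supports, so *the cells of an antichain have disjoint supports*. For a finite antichain $A$, let $\downarrow\!A$ be the finite set of cells that are $\preceq$ some element of $A$.

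Cut the union of the supports of the $f_j$ into $n_0$ disjoint intervals $\Lambda$ of length at most $1$, called *pieces*. We require each support to be a union of pieces, up to endpoints. For a compactly supported step function $H$, with total variation $\operatorname{Var}H$, put
$$\mu^H=e^H\sigma,\qquad\bar\mu^H=\sum_\Lambda\frac{\mu^H(\,\cdot\,\cap\Lambda)}{\mu^H(\Lambda)} .$$
The proof of the following lemma is given in Appendix D.

**Lemma 3.** *Fix $g_1<2$ and exponents $s_\Lambda\in[-p,1/2]$. There are $\epsilon,C>0$ with the following property for every $g_0\le g_1$. To each antichain $A$ with $\ell\ge1$ cells one can attach a random variable $Y_A$ such that, for all $H$,*
$$\prod_\Lambda\mu^H(\Lambda)^{s_\Lambda}\prod_{Q\in A}\big(\ell\,\bar\mu^H(Q^*)\big)^2\le e^{C\operatorname{Var}H}\,Y_A,$$
*and*
$$\sum_{|A|=\ell}e^{\epsilon|\downarrow A|}\,\mathbb EY_A\le C^\ell . \tag{8}$$

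### B. Proof of Proposition 3

*Step 1: the cell expansion.* For now $g>0$ is real and small. For a finite set $D$ of cells, let
$$F_D=\mathbb EG\big((e^{V_D}\sigma)(f_1),\dots,(e^{V_D}\sigma)(f_r)\big).$$
Let $P_k$ be the set of cells of generation at most $k$. By (P2) and martingale convergence, $F_{P_k}\to F(g_0+g)$. Uniform integrability follows from Jensen's inequality and (P1).

For an antichain $A$, put
$$w_A=\sum_{E\subset A}(-1)^{|E|}F_{\downarrow A\setminus E}.$$
Then
$$F_{P_k}=\sum_{A\subset P_k}w_A. \tag{9}$$
Indeed, let $D\subset P_k$ be closed downwards. The pairs $(A,E)$ with $\downarrow\!A\setminus E=D$ correspond to the subsets $E$ of the set of minimal elements of $P_k\setminus D$. Their signs cancel unless $D=P_k$. The term $w_\emptyset$ is finite and does not depend on $g$.

*Step 2: discretization.* Fix $k$, and round both endpoints of every interval in $P_k$ down to a dyadic grid much finer than $2^{-k}$. The supports of the cells are unchanged, and each $V_D(x)$ is replaced by its value at the next grid point. The field $V_D$ is continuous. Up to a bounded drift, it is the difference of two time-changed Brownian motions, obtained by sweeping left and right endpoints. So the discretized $F_D$ converge to $F_D$ as the mesh tends to $0$, by dominated convergence.

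We shall extend each discretized $w_A$ holomorphically to $\mathbb D_R$, and bound $\sum_A|w_A|$ there uniformly in $k$ and in the mesh. Vitali's theorem, applied to the two successive limits, then proves the proposition.

*Step 3: one term as a Gaussian integral.* Fix $A$ with $\ell\ge1$ cells, and put $D=\downarrow\!A$ and $D^\circ=D\setminus A$. In each cell of $D$, group together the intervals that have the same rounded form. We get $n$ groups of positive measures $\nu_i$, with rounded intervals $I_i$. Put $e=(\sqrt{\nu_i})_{i\le n}$, so that $|e|^2=\nu(D)\le2|D|$. For $E\subset D$ and $z\in\mathbb C^n$, put
$$V_E[z]=\sum_{i\text{ in }E}\sqrt{\nu_i}\,z_i\,\mathbf 1_{I_i}.$$
The discretized field is obtained by taking $z$ Gaussian with mean $-ge/2$ and covariance $g\,\mathrm{Id}$.

For $t\in[0,1]^A$, define
$$\mu_t=e^{V_{D^\circ}[z]}\Big(1+\sum_{Q\in A}t_Q\big(e^{V_Q[z]}-1\big)\Big)\sigma .$$
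Since the $Q^*$ are disjoint, $w_A$ is the mean of the alternating sum of $G(\mu_t(f))$ over the vertices of the cube. In each variable $t_Q$, use
$$\varphi(1)-\varphi(0)=\varphi'(0)+\int_0^1(1-t)\varphi''(t)\,dt.$$
Any term containing a first derivative at $t_Q=0$ has mean zero. Indeed, it is linear in the centered field $e^{V_Q}-1$, with coefficients independent of the noise in $Q$. Expanding the square in the Gaussian density, we obtain
$$w_A(g)=e^{-g\nu(D)/8}\ \mathbb E_\sigma\Big[(2\pi g)^{-n/2}\int_{\mathbb R^n}\Phi_A(x)e^{-x^2/2g}dx\Big], \tag{10}$$
where
$$\Phi_A(z)=e^{-e\cdot z/2}\int_{[0,1]^A}\prod_{Q\in A}(1-t_Q)\,\Big(\prod_{Q\in A}\partial_{t_Q}^2\Big)G(\mu_t(f))\,dt .$$
The function $\Phi_A$ does not depend on $g$. On $\mathbb R^n$ it is bounded by $e^{C|x|}$ times an integrable function of $\sigma$, as (12) below also shows. So (10) defines a holomorphic function on $\operatorname{Re}g>0$.

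*Step 4: the tube.* Let $g\in\mathbb D_R$, and let $\delta>0$ be small. The *blocks* are $D^\circ$ and the single cells of $A$. Order the groups of each block in two ways, by left endpoints and by right endpoints. Let $K$ be the set of $y\in\mathbb R^n$ for which all partial sums of the $\sqrt{\nu_i}\,y_i$, in each block and in both orders, have modulus less than $\delta/|\beta|$. This set is bounded, open, convex and symmetric.

A Brownian motion stays in $(-a,a)$ up to time $v$ with probability at least $e^{-\pi^2v/8a^2}$. Royen's theorem [18] states that $\gamma_n(K_1\cap K_2)\ge\gamma_n(K_1)\gamma_n(K_2)$ for symmetric convex sets. Together they give
$$\gamma_n(K)\ge\exp\Big(-\frac{\pi^2|g|\,\nu(D)}{4\delta^2}\Big). \tag{11}$$
The factor $|g|$ here will cancel the factor $1/|g|$ in Lemma 2. For $y\in\bar K$, we have $|V_E[\beta y]|\le2\delta$ for each block $E$, and $|e\cdot\beta y|\le(\ell+1)\delta$.

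*Step 5: the bound on the tube.* From now on, constants do not depend on $\delta$, $R$, $A$, $g_0$ or the mesh. Let $z=h+\beta y$ with $h\in\mathbb R^n$ and $y\in\bar K$, and put
$$H=V_{D^\circ}[h]+\sum_{Q\in A}\ln\big(1-t_Q+t_Qe^{V_Q[h]}\big).$$
The map $x\mapsto\ln(1-t+te^x)$ is $1$-Lipschitz, so $\operatorname{Var}H\le2|h|\sqrt{\nu(D)}$. The density of $\mu_t$ with respect to $\mu^H$ is $1+O(\delta)$.

Let $h_Q$ be the part of $h$ that belongs to $Q$, and put $\varepsilon_Q=e^{2\delta+\sqrt2|h_Q|}-1$. Then
$$|\partial_{t_Q}\mu_t(f_j)|\le C\varepsilon_Q\,\mu^H(f_j\mathbf 1_{Q^*})\le C\varepsilon_Q\,\bar\mu^H(Q^*)\,\mu^H(f_j).$$
The masses $\mu_t(f_j)$ are affine in $t$. We may therefore move each $t_Q$ in a complex disc of radius $c/(\ell\varepsilon_Q\bar\mu^H(Q^*))$. All the $\mu_t(f_j)$ then remain in the sector, with moduli comparable to $\mu^H(f_j)$. Cauchy's inequalities give
$$|\Phi_A(z)|\le C^\ell e^{|h|\sqrt{\nu(D)}/2}\,\sup_t\ \Gamma_H\prod_{Q\in A}\big(\ell\,\varepsilon_Q\,\bar\mu^H(Q^*)\big)^2. \tag{12}$$

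In case (ii), $\Gamma_H=\sum_\Lambda\big(\mu^H(\Lambda)^{1/2}+\mu^H(\Lambda)^{-p}\big)$. In case (i), $\sigma$ is Lebesgue measure and we can take $\Gamma_H=e^{p\operatorname{Var}H}$. In both cases Lemma 3, applied to finitely many choices of $(s_\Lambda)$, gives variables $Y_A$ that satisfy (8) and
$$|\Phi_A(h+\beta y)|\le C^\ell\,Y_A\,e^{C|h|\sqrt{|D|}}\prod_{Q\in A}\varepsilon_Q^2 .$$

*Step 6: summation.* If $R\ge\delta^{-2}$, then
$$\varepsilon_Q^2\,e^{-R|h_Q|^2/16}\le C\delta^2,\qquad e^{C|h|\sqrt{|D|}-R|h|^2/16}\le e^{4C^2|D|/R}.$$
Apply Lemma 2 to (10) for each $\sigma$, and use (11). For $g\in\mathbb D_R$ we get
$$|w_A(g)|\le(C\delta^2)^\ell\exp\Big(\frac{C\,|\!\downarrow\!A|}{\delta^2R}\Big)\,\mathbb EY_A .$$
First choose $\delta$ so that $C\delta^2$ times the constant in (8) is at most $1/2$. Then choose $R$ so large that $C/(\delta^2R)\le\epsilon$. By (8), $\sum_{A\ne\emptyset}|w_A(g)|\le\sum_{\ell\ge1}2^{-\ell}$. Together with (9) and Step 2, this proves Proposition 3. ∎

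## Appendix D. Spacings of points sampled from the cascade

We prove Lemma 3. In this appendix, $V$ refers to the noise of $\sigma$, with parameter $g_0$. Put $n=2\ell+n_0$, and fix $\kappa\in(0,1)$ such that $g_1(1+\kappa)<2$.

### A. Points, gaps and charges

Expanding the product, we have
$$\prod_\Lambda\mu^H(\Lambda)^{s_\Lambda}\prod_{Q\in A}\bar\mu^H(Q^*)^2=\int_{\mathcal X_A}\prod_\Lambda\mu^H(\Lambda)^{s_\Lambda-n_\Lambda}\prod_{i=1}^n\mu^H(dx_i).$$
Here $\mathcal X_A$ is the set of labelled configurations in $\bigcup\Lambda$ with two points assigned to each $Q^*$ and one further point assigned to each piece. The integer $n_\Lambda\ge1$ is the total number of points in $\Lambda$. Since $\sigma$ has no atom, we may assume that the points are distinct and interior to the pieces.

The points cut each piece into $n_\Lambda+1$ open *gaps*. We order gaps by length, breaking ties by position. Let $J_i^-$ and $J_i^+$ be the gaps to the left and right of $x_i$, and put
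$$\Delta_i=\big|\ln(|J_i^-|/|J_i^+|)\big|,\qquad\Delta=\sum_i\Delta_i .$$

Each point gives a *share* $(1+\kappa)/2$ to its longer adjacent gap and a share $(1-\kappa)/2$ to the shorter one. The *charge* $q_J$ of a gap is the sum of the shares it receives, minus $s_\Lambda$ if $J$ is the longest gap of its piece $\Lambda$. Then $0<q_J\le2+p$, and
$$N_\Lambda:=\sum_{J\subset\Lambda}q_J=n_\Lambda-s_\Lambda.$$

The weighted arithmetic–geometric mean inequality gives
$$\mu^H(\Lambda)^{-N_\Lambda}\le N_\Lambda^{-N_\Lambda}\prod_{J\subset\Lambda}q_J^{q_J}\mu^H(J)^{-q_J}.$$
Moreover, $\ell^{2\ell}\le n^n\le C^n\prod_\Lambda N_\Lambda^{N_\Lambda}$. Since the shares of each point add up to $1$,
$$\sum_iH(x_i)-\sum_Jq_J\inf_JH\le C\operatorname{Var}H .$$
The first assertion of Lemma 3 therefore holds with
$$Y_A=C^n\int_{\mathcal X_A}\prod_J\sigma(J)^{-q_J}\prod_i\sigma(dx_i).$$

### B. A bound on the mean density

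We show that, for some $c>0$,
$$\mathbb EY_A\le C^n\int_{\mathcal X_A}e^{-c\Delta}\prod_J|J|^{-1}\,dx. \tag{13}$$

Fix the points. Let $J'$ be the middle third of a gap $J$. Let $\sigma_J$ be the cascade on $J'$ generated by the intervals that meet $J'$ and have length less than $|J|/3$. These intervals lie inside $J$, so the $\sigma_J$ are independent. By scaling, (P1) and (P2),
$$\mathbb E\,\sigma_J(J')^{-q_J}\le C|J|^{-q_J}.$$
With $\pi_J=\sigma_J/\sigma_J(J')$, Jensen's inequality gives
$$\sigma(J)\ge\sigma_J(J')\exp\int V_{\{l\ge|J|/3\}}\,d\pi_J .$$

Insert this bound in $Y_A$. The resulting integrand does not involve the noise of sufficiently short intervals containing one of the $x_i$. By the usual Girsanov formula for multiplicative chaos, we may therefore replace $\sigma(dx_i)$ in the expectation by $e^{V_{\{l\ge\varepsilon\}}(x_i)}dx_i$, for any small enough $\varepsilon=\varepsilon(x)$.

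Condition on the $\sigma_J$. The remaining Gaussian expectation equals
$$\exp\Big(\frac{g_0}2\int\chi(\chi-1)\,d\nu\Big),\qquad\chi(I)=\#\{i:x_i\in I\}-\sum_Jq_J\,\pi_J(I)\,\mathbf 1_{\{|I|\ge|J|/3\}} .$$
The cutoff has disappeared because $\chi\in\{0,1\}$ on very short intervals. We also have $|\chi|\le C$. Indeed, the shares given to gaps contained in $I$ cancel the points of $I$, up to a bounded number of terms.

Call $I$ *exceptional* if there is a gap $J$ with $|I|\ge|J|/3$ such that one of the following holds:

- $I$ has an endpoint in $\bar J$;
- $I$ meets $J$, and $J$ is the longest gap of its piece.

The first case has $\nu$-measure at most $6$ per gap. The second has measure at most $4+\ln(3/|J|)$ per piece, where $|J|\ge|\Lambda|/(n+1)$. So the exceptional intervals have total measure at most $Cn$.

If $I$ is not exceptional, $\chi(I)$ is the sum of the shares given by points of $I$ to gaps not contained in $I$. Only the left share of the first point and the right share of the last point can occur. Thus either $0\le\chi\le1$, in which case $\chi(\chi-1)\le0$, or $\chi=1+\kappa$.

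In the latter case the first and last points are distinct. The first point $x_i$ has its longer gap on the left, the left endpoint of $I$ lies in $\bar J_i^-$, and $I$ contains $J_i^+$. For a given $i$, such intervals have measure at most
$$\int_0^{|J_i^-|}\frac{du}{u+|J_i^+|}\le\Delta_i+1 .$$
So the set of non-exceptional intervals with $\chi=1+\kappa$ has measure at most the sum of $\Delta_i+1$ over the points whose longer gap is on the left. Using the last point instead, the same bound holds with the sum over the other points. Averaging the two bounds gives
$$\int\chi(\chi-1)\,d\nu\le\tfrac12\kappa(1+\kappa)\Delta+Cn .$$

On the other hand, the choice of shares and the bound $|J|\le1$ give
$$\prod_J|J|^{-q_J}\le C^ne^{-\kappa\Delta/2}\prod_i\big(|J_i^-|\,|J_i^+|\big)^{-1/2}\le C^ne^{-\kappa\Delta/2}\prod_J|J|^{-1}.$$
This proves (13) with $c=\frac\kappa4\big(2-g_1(1+\kappa)\big)>0$.

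### C. Counting the antichains

Given the points, call a cell of generation $k$ *active* if its support is within distance $8\cdot2^{-k}$ of a gap of length at most $2^{1-k}$. Let $\mathsf N$ be the number of active cells.

If the configuration lies in $\mathcal X_A$, every cell of $\downarrow\!A$ is active. Indeed, the support of each $Q\in A$ contains two points, and hence a gap. Moreover, along a sequence of cells of increasing rank starting at generation $k$, the supports have total length at most $8\cdot2^{-k}$.

We claim that
$$\mathsf N\le C_0(n+\Delta). \tag{14}$$
At generation $k$, group the gaps of length at most $2^{1-k}$ into maximal runs of consecutive gaps within a piece. A run of total length $L$ accounts for at most $2^kL+C$ active cells. Summed over all runs and generations, the terms $2^kL$ contribute at most $4$ per gap.

It remains to count the runs. A run either fills its piece, or ends at a point $x_i$ for which $2^{1-k}$ lies between the two adjacent gap lengths. For a given piece, the first case occurs in at most $C\ln(n+1)$ generations. For a given point, the second occurs in at most $1+\Delta_i/\ln2$ generations. This proves (14).

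An unlabelled configuration is therefore compatible with at most
$$\binom{\mathsf N}{\ell}\le\epsilon^{-\ell}e^{\epsilon\mathsf N}$$
antichains of size $\ell$, each of which has $|\!\downarrow\!A|\le\mathsf N$. For each antichain there are at most $2^\ell n^{n_0}$ labellings, since the $Q^*$ are disjoint. Take $\epsilon=c/(4C_0)$. Then (13) and (14) give
$$\sum_{|A|=\ell}e^{\epsilon|\downarrow A|}\,\mathbb EY_A\le C^n\int_{x_1<\dots<x_n}e^{-c\Delta/2}\prod_J|J|^{-1}dx, \tag{15}$$
where the integral is over configurations in $\bigcup\Lambda$ with at least one point in each piece.

There are at most $n^{n_0}$ choices of $(n_\Lambda)$, and for each choice the integral factorizes over pieces. Consider a piece with $k$ points. Choose its longest gap, in $k+1$ ways; its length lies between $|\Lambda|/(k+1)$ and $|\Lambda|$. Use the logarithms of the other $k$ gap lengths as coordinates. The measure $\prod|J|^{-1}dx$ is then at most $(k+1)/|\Lambda|$ times Lebesgue measure.

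The contribution of this piece to $\Delta$ is the sum of the absolute differences of consecutive log-lengths. Replacing the longest log-length by $\ln|\Lambda|$ changes it by at most $2\ln(k+1)$. Integrating the differences one at a time bounds the factor for this piece by
$$|\Lambda|^{-1}(k+1)^{2+c}(4/c)^k .$$
So the right side of (15) is at most $C^n$. Since $n\le(2+n_0)\ell$, this proves (8). ∎
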